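\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{How slowly can a Vicsek flock align?\\
Revisiting finally linked agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wang (2004) showed that the agents of the Vicsek model reach a common heading if they are \emph{finally linked together}, a weaker condition than the \emph{periodic} linking of Jadbabaie, Lin, and Morse. Both results treat the neighbor-graphs as prescribed. This paper asks whether the weaker condition covers any new flock when the graphs come from the agents' positions, and how slowly such a flock can align. For the noiseless planar model with arithmetic averaging of headings, we show that the deviations of the headings from their limits always add up to $O(\log T)$ by time $T$, and are $O(\log t/t)$ at time $t$. For every radius and speed we then construct a finite flock, with a specially chosen initial state, that is finally but not periodically linked and whose heading spread is not $o(1/t)$. In the variant where agents move along their updated headings, another such flock has spread of exact order $1/t$, and so attains the $\log T$ bound.
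\end{abstract}

\section{Introduction}

In the model of Vicsek \emph{et al.} \cite{Vicsek}, agents travel in the plane at a common speed and repeatedly average their headings with those of nearby agents. Jadbabaie, Lin, and Morse \cite{JLM} proved that the headings reach a common limit if the neighbor-graphs are \emph{periodically jointly connected}. Li and Wang \cite{LW} weakened the hypothesis to \emph{finally jointly connected}, which allows arbitrarily long silences between contacts. Similar theorems appear in \cite{Moreau,Lorenz,HB}.

These results regard the sequence of graphs as an input. In the model itself it is produced by the motion, and Li and Wang leave this dependence for future work. So it is natural to ask whether their generalization is ever needed. Can a group of agents really break up and reunite forever, with longer and longer silences? For prescribed graphs, silences make convergence as slow as one likes. How slow can it be for agents who have to travel in order to meet?

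The closest earlier work is Chazelle's \cite{Ch14}, on a model that averages velocity vectors. He gives a group of birds that alternates periodically between one and two components, and excludes perpetual switching by a hysteresis rule. With that rule the graph eventually stops changing, so the convergence is eventually exponential. Chazelle and Karntikoon \cite[Lemma 3.1]{CK}, developing an argument of \cite{Ch14}, show that a velocity differs from its running mean by $O(\log t/t)$. Their proof uses a threshold rule to bound the number of switches. Algebraic upper bounds for continuous-time models, with long-range kernels or on a circle, are given in \cite{DS}. We know of no earlier rate that holds for all trajectories of the unmodified planar model, and of no trajectory that converges more slowly than exponentially.

This paper supplies both. The headings of every flock converge at rate $O(\log t/t)$, and their errors add up to $O(\log T)$ by time $T$ (Theorem~\ref{thm:upper}). On the other hand, the equations in \cite{LW} have a solution that is finally but not periodically jointly connected, with heading spread at least $c/t$ at infinitely many times (Theorem~\ref{thm:graze}). Hence the theorem of Li and Wang covers flocks that the periodic theorem does not, and the worst-case exponent of convergence is exactly $1$. If agents move along their updated headings, the spread can be of order $1/t$ at all times (Theorem~\ref{thm:bounce}). Both examples use many agents and tuned initial states.

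Section 2 describes the model. Section 3 proves the upper bound and gives the two constructions. The last section lists what remains open.

\section{The Vicsek model and its switching signals}

Fix a radius $r>0$ and a speed $v>0$. Each agent $i\in V=\{1,\dots,n\}$ has a position $z_i(t)\in\mathbb C$ and a heading $\theta_i(t)\in\real$ at time $t=0,1,2,\dots$ Several agents may occupy the same point. For a simple undirected graph $G$ over $V$ with degrees $n_i$, the nearest-neighbor rule is the linear map
\[
(P_Gw)_i=\frac{w_i+\sum_{j\sim i}w_j}{1+n_i}.
\]
A \emph{switching signal} $\sigma$ is a sequence of such graphs. It drives the headings by $\theta(t+1)=P_{\sigma(t)}\theta(t)$. The positions follow one of two rules:
\begin{align}
z_i(t+1)&=z_i(t)+v\,e^{\ii\theta_i(t)},\label{eq:old}\\
z_i(t+1)&=z_i(t)+v\,e^{\ii\theta_i(t+1)}.\label{eq:new}
\end{align}
Rule (\ref{eq:old}) is the one in \cite{LW}. Rule (\ref{eq:new}) has the order of updates used in \cite{Ch14,CK}.

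\begin{defi}[Flock]{\rm
A \emph{flock} is a solution of these equations in which, for every $t$, the edges of $\sigma(t)$ are exactly the pairs $i\ne j$ with $|z_i(t)-z_j(t)|\le r$.}
\end{defi}

Let $\sigma(\infty)$ be the graph of the edges that occur infinitely often. The signal is \emph{finally jointly connected} if $\sigma(\infty)$ is connected. It is \emph{periodically jointly connected} if, for some $T$, every $T$ consecutive graphs have a connected union. The \emph{spread}
\[
\Delta(t)=\max_i\theta_i(t)-\min_i\theta_i(t)
\]
is nonincreasing.

Adding a constant to all headings amounts to rotating the plane. Our examples have headings close to $0$, and a rotation puts them in $[0,2\pi)$, as in \cite{LW}.

\section{The speed of multi-agent coordination}

\subsection{Notations and preliminaries}

In all proofs we choose the unit of length so that $v=1$. We write $|w|_G=\max_{i\sim j}|w_i-w_j|$, which is $0$ if $G$ has no edge.

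The map $P_G$ is self-adjoint for the weights $1+n_i$. Its powers converge geometrically to the weighted mean on each component of $G$. For $U\subseteq V$,
\begin{equation}\label{eq:flux}
\sum_{i\in U}(1+n_i)(w-P_Gw)_i=\sum_{i\in U,\ j\notin U,\ j\sim i}(w_i-w_j).
\end{equation}

A signal and $\theta(0)$ determine all headings and all displacements $z_i(t)-z_i(0)$. We therefore build flocks by choosing the signal first, and then choosing initial positions that reproduce it.

The examples contain long paths of agents, which are drawn as follows. Take a plane drawing by smooth curves, disjoint except at their ends and straight near them. By adding detours, we can give their lengths any prescribed ratios. We can also make each curve pass through its midpoint along a horizontal segment, in a prescribed direction. Magnify the drawing and put agents along the curves with spacing close to $0.8r$. For large magnification, agents away from the ends are neighbors exactly when they are consecutive on a curve, and this survives small displacements. The ends will be described in each case.

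\subsection{A bound for every flock}

\begin{thm}\label{thm:upper}
In every flock, under either rule, each heading has a limit $\theta_i(\infty)$, which is constant on each component of $\sigma(\infty)$. Moreover, for $T\ge2$,
\begin{align*}
\sum_{t=1}^T\max_i|\theta_i(t)-\theta_i(\infty)|&\le C_n\frac rv\log T+C',\\
T\max_i|\theta_i(T)-\theta_i(\infty)|&\le C_n\frac rv\log T+C',
\end{align*}
where $C_n$ depends only on $n$, and $C'$ depends on the flock.
\end{thm}

The proof uses one lemma. It is a form of Chazelle's bound on the $1$-energy \cite{Ch11}, and weighted sums of sorted values are used similarly in \cite{HT}. We include a short proof.

\begin{lemma}\label{lemma:F}
There is a seminorm $F$ on $\real^n$ such that $F(P_Gw)\le F(w)-|w|_G$ for all $G$ and $w$.
\end{lemma}

\begin{proof}
Put $f(k)=1-(2n)^k$ and $F_0(w)=\sum_k(f(k)-f(k-1))w_{[k]}$, where $w_{[1]}\ge\dots\ge w_{[n]}$ are the entries of $w$. The coefficients decrease with $k$, so $F_0$ is a maximum of linear forms and is sublinear. For $w\ge0$ we have $F_0(w)=\int_0^\infty f(\#\{i:w_i>x\})\,dx$.

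If no edge leaves $U$, then $P_G1_U=1_U$. Otherwise $P_G1_U$ has entries in $[0,1]$, and at least $|U|+1$ of them are $\ge1/n$. In that case
\[
F_0(P_G1_U)\le1-\tfrac1n(2n)^{|U|+1}\le F_0(1_U)-1.
\]
Writing $w=\int_0^\infty1_{\{w>x\}}dx$, we get $F_0(P_Gw)\le F_0(w)-|w|_G$ for $w\ge0$. Adding a constant to $w$ changes both sides equally, so this holds for all $w$. Take $F(w)=F_0(w)+F_0(-w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d(t)=|\theta(t)|_{\sigma(t)}$. By the lemma $\sum d(t)<\infty$, and clearly $|\theta_i(t+1)-\theta_i(t)|\le d(t)$. So the limits exist and agree along the edges of $\sigma(\infty)$. After some time no other edge occurs. We may thus treat each component separately and assume that all limits are $0$. Implied constants below depend only on $n$.

Put $y_i=\im z_i$ and $u_i=\sin\theta_i$. The idea is that the intercepts
\[
w(t)=y(t)-t\,u(t)
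\]
almost obey the nearest-neighbor rule. Let $\delta\in(0,1)$, and take $t_0\ge2/\delta$ so large that all $|\theta_i(t)|\le\delta$ for $t\ge t_0$. Consider a block $[s,t)$ with $s\ge t_0$ and $t=s+\lfloor\delta s\rfloor$. Let $\Gamma$ be the union of its graphs, and let $E=\sum_{s\le k<t}d(k)$.

Each heading varies by at most $E$ on $[s,t]$. So two agents adjacent in $\Gamma$ have headings within $3E$ throughout $[s,t]$, and at time $s$ they are within distance $r+3\delta sE$. Also, $\sin x-x$ is $\delta$-Lipschitz on $[-\delta,\delta]$. Hence there are vectors $\bar y,\bar u$, constant on the components of $\Gamma$, with
\[
y(s)=\bar y+O(r+\delta sE),\qquad u(k)=\theta(k)+\bar u+O(\delta E)\quad(s\le k\le t).
\]
Put $q(k)=\bar y-s\bar u-s\theta(k)$. Since $y(t)=y(s)+(t-s)u(t)+O(\delta sE)$, we have $w(k)=q(k)+O(r+\delta sE)$ for both $k=s$ and $k=t$. Within the block, $q(k+1)=P_{\sigma(k)}q(k)$ and $|q(k)|_{\sigma(k)}=s\,d(k)$. Lemma~\ref{lemma:F} gives
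\[
F(w(t))\le F(w(s))-sE+C(r+\delta sE),
\]
with $C\ge1$ depending only on $n$. Choose $\delta=1/(2C)$. Then
\[
\sum_{s\le k<t}k\,d(k)\le2sE\le4F(w(s))-4F(w(t))+4Cr.
\]
It takes $O(\log T)$ consecutive blocks to get from $t_0$ past $T$. Therefore $Q(T)=\sum_{k\le T}k\,d(k)$ is at most $O(r\log T)$ plus a constant of the flock. A bound of the same form holds for
\[
T\sum_{k\ge T}d(k)\le\sum_{j\ge0}2^{-j}Q(2^{j+1}T).
\]
Both claims follow, because $|\theta_i(t)-\theta_i(\infty)|\le\sum_{k\ge t}d(k)$, and these tails add up over $1\le t\le T$ to $Q(T)+T\sum_{k>T}d(k)$.
\end{proof}

\subsection{Slow coordination by grazing}

\begin{thm}\label{thm:graze}
For all $r,v>0$ there is a flock obeying rule {\rm(\ref{eq:old})} that is finally but not periodically jointly connected and satisfies
\[
\limsup_{t\to\infty}\ t\,\Delta(t)>0.
\]
Its relative positions are bounded but do not converge, and no two agents are ever at distance exactly $r$.
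\end{thm}

Suppose one agent flies almost exactly $r$ ahead of another and drifts sideways past it. The two are neighbors only along a short chord of the disk. We use such contacts to join three nearly rigid bodies, and we arrange that the contacts end when the headings have almost agreed. What is left of the disagreement is a small copy of the original one, permuted and reversed, so the process can repeat. Three lemmas prepare the proof.

\paragraph{The graphs.}
Take three cliques $K_j$, $j\in\mathbb Z_3$, of $M$ agents each, called \emph{hubs}. For $k\in\mathbb Z_6$, run a \emph{line} $A_k$ from $K_k$ to $K_{k+1}$ and a line $B_k$ from $K_{k-1}$ to $K_k$. The eight lines at a hub end at eight different members, its \emph{ports}. The line $B_k$ is a path with $16\ell$ links. The line $A_k$ is a path with vertices $0,\dots,30\ell$, in which each odd vertex is replaced by five coincident agents. So each of its links consists of five edges.

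The link that ends at the midpoint of a line is its \emph{gate}. We write $p,q$ for the ends of a gate, in the order of the line. We put $s=1$ for the gates $A_k$ and $s=-1$ for the gates $B_k$.

To draw this graph, put the ports at distance $0.49r$ from the center of their hub, on eight equally spaced rays. Put the rest of the hub at the center, and the next vertex of each line on its ray at distance $1.45r$. Draw the lines as in Section 3.1, stretching each gate so that $z_p-z_q=sr$. Fix $\ell$ large enough for this. All distances other than those across gates then differ from $r$ by a margin independent of $M$.

With all gates off, the graph has three components $V_j\supset K_j$, the \emph{bodies}. Stage $k$ of the signal will have three phases:
\begin{center}
I: all gates off;\qquad II: only $A_k$ on;\qquad III: only $A_k$ and $B_k$ on.
\end{center}
The shift $k\mapsto k+1$ is a symmetry, and we use it to identify the stages. In stage $k$, a triple lists values on the hubs or bodies $k-1,k,k+1$. In a given phase, $[x_1,x_2,x_3]$ denotes the vector with these hub values that is linear along each line whose gate is on, and constant on each half of the other lines. We consider only vectors that agree on coincident agents. They form an invariant space whose dimension does not depend on $M$.

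\begin{lemma}\label{lemma:spec}
Let $M\to\infty$. In phase {\rm III}, $P$ has simple eigenvalues $1>\mu>\mu'$, with
\[
M^2(1-\mu)\to\frac1{12\ell},\qquad M^2(1-\mu')\to\frac3{8\ell},
\]
and with eigenvectors $\phi\to[3,-1,-2]$ and $\phi'\to[1,-5,4]$ for $\mu$ and $\mu'$. In phase {\rm II}, $P$ has the eigenvalue $1$ twice, and one more eigenvalue tending to $1$, whose eigenvector tends to $[0,1,-1]$. In both phases the remaining eigenvalues contribute $O(\gamma^t)$ to $P^t$, uniformly in $M$, for some $\gamma<1$.
\end{lemma}

\begin{proof}
The matrix $P$ tends to a matrix $P_\infty$ in which the centers of the hubs keep their values and the ports copy them. This is a Markov chain with three absorbing states, all other states being transient. So exactly three eigenvalues tend to $1$, and continuity of the resolvent gives the last assertion.

Normalize an eigenvector of one of these three eigenvalues $\lambda$ in the maximum norm. Any limit point is fixed by $P_\infty$, so it has the form $[x]$ with $x\ne0$. Each body has weight $M^2(1+o(1))$, almost all of it at the center of its hub. Applying (\ref{eq:flux}) to each body gives $M^2(1-\lambda)x\to\mathcal Lx$. Here $\mathcal L$ is the Laplacian of a three-vertex path with conductances $1/(16\ell)$ and $5/(30\ell)$, the first being replaced by $0$ in phase II. Orthogonality of the eigenvectors passes to the limit, so each eigendirection of $\mathcal L$ occurs. Its eigenvalues and eigenvectors are the ones stated.
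\end{proof}

\paragraph{The ideal stage.}
Start from minus the vector $\phi$ of the preceding stage. In the present labeling its hub values tend to $(1,2,-3)$. Run each of the three phases for infinitely many steps, starting each from the limit of the one before. Subtract the final constant from all these vectors, and call them $u$. Let $a$ and $b$ be the limits of phases I and II. They are constant on each body.

\begin{lemma}\label{lemma:ideal}
As $M\to\infty$, the following hold.

{\rm(1)} $a\to(1,2,-3)$ and $b\to(1,-\frac12,-\frac12)$. The coefficient of $\phi$ in $b$ is positive. The ranges of $\phi$ on the three bodies lie in disjoint intervals, in decreasing order.

{\rm(2)} While a gate is on, $u_p-u_q>0$, except possibly for gate $A$ in the first $o(M^2)$ steps of phase {\rm III}. As time goes on in a phase, this difference is asymptotic to a positive multiple of the powers of the largest eigenvalue below $1$.

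{\rm(3)} The sums of $u_p-u_q$ and of $|u_p-u_q|$ are both asymptotic to $M^2/2$ for gate $A$ in phase {\rm II}, to $M^2/10$ for gate $A$ in phase {\rm III}, and to $M^2$ for gate $B$ in phase {\rm III}.
\end{lemma}

\begin{proof}
Part (1) follows from Lemma~\ref{lemma:spec} and the identities
\begin{align*}
(1,2,-3)&=(1,-\tfrac12,-\tfrac12)+\tfrac52(0,1,-1),\\
(1,-\tfrac12,-\tfrac12)&=\tfrac9{28}(3,-1,-2)+\tfrac1{28}(1,-5,4).
\end{align*}
They also give the asymptotic statement in (2).

Consider gate $A$ in phase II or gate $B$ in phase III. Each slowly decaying mode contributes to $u_p-u_q$ with a coefficient that has a positive limit. So $u_p-u_q>0$ after a number of steps independent of $M$. For the earlier steps it suffices to look at $P_\infty$. There the difference across a link is replaced at each step by a nonnegative combination of itself and the differences across the adjacent links. Its own coefficient is at least $1-\frac5{11}-\frac17$ on $A$, and at least $1-\frac13-\frac13$ on $B$. Initially the difference is positive at the gate and zero on the other links, so it stays positive at the gate.

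For gate $A$ in phase III we have $u_p-u_q=c\mu^t-c'\mu'^{\,t}+O(\gamma^t)$, where $c$ and $c'$ have the same positive limit. For any fixed $\delta>0$ and large $M$, this is positive for $t\ge\delta M^2$. This proves (2).

For (3), sum (\ref{eq:flux}) over time. The third body goes from about $-3$ to $-\frac12$ and then to $0$, through five edges. The first goes from about $1$ to $0$, through one edge. The exceptional steps contribute $o(M^2)$.
\end{proof}

\paragraph{The constants.}
For each of the two gates, summing over the steps of the ideal stage at which it is on, put
\[
R=\sum(u_p-u_q),\qquad W=\sum(u_p^2-u_q^2),\qquad H=R+\frac{srW}{R}+\frac12 .
\]
By Lemma~\ref{lemma:ideal}, $W/R$ is bounded, $H_A\sim\frac35M^2$ and $H_B\sim M^2$. The number $H$ will be the scaled length of the chord.

Phases I and II will have scaled durations $T_1$ and $T_2$. For a gate used in stage $k$, put
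\[
X=s\big(T_1(a_q^2-a_p^2)+T_2(b_q^2-b_p^2)\big),\quad\text{with $a,b$ taken in stage $k+1$.}
\]
In the limit $M\to\infty$, this gives $X_A=3T_1-\frac34T_2$ and $X_B=8T_1-\frac34T_2$. Their ratio crosses the value $(3/5)^2$ at $T_1=4T_2$. So for large $M$ we can choose $T_1/T_2$ near $4$, and then $\kappa>0$, such that
\begin{equation}\label{eq:tune}
4r\kappa X=H^2\quad\text{for both gates.}
\end{equation}

In the \emph{ideal motion}, the bodies move vertically. In stage $k$ they have velocities $(-1)^ka$ for a time $T_1$, then $(-1)^kb$ for a time $T_2$, and they rest in phase III. Stages $k$ and $k+3$ cancel, so the motion repeats after six stages. The \emph{level} of a gate is the ideal displacement of $p$ relative to $q$, counted from the end of a stage that uses the gate. As $M\to\infty$, the levels at the ends of phases I and II, in units of $T_2$, tend to
\[
\begin{array}{c|cccccc}
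\text{stage}&1&2&3&4&5&6\\ \hline
A_0,\ \mathrm{I}&4&-13.5&-35&-39&-21.5&0\\
A_0,\ \mathrm{II}&2.5&-15&-35&-37.5&-20&0\\ \hline
B_0,\ \mathrm{I}&16&37.5&41.5&24&2.5&-1.5\\
B_0,\ \mathrm{II}&17.5&37.5&40&22.5&2.5&0
\end{array}
\]
Thus the level vanishes exactly once between two uses of a gate. We call this its \emph{return}. It occurs in a phase I with time $T_1'$ remaining, where $T_1'/T_2\to27/8$ for $A$ and $T_1'/T_2\to3/2$ for $B$. With $a,b$ taken in the stage of the return,
\begin{equation}\label{eq:return}
s\big(T_1'(a_q^2-a_p^2)+T_2(b_q^2-b_p^2)\big)<0.
\end{equation}
Indeed, in units of $T_2$ the limits are $-8\cdot\frac{27}8+\frac34$ and $-3\cdot\frac32+\frac34$.

Now fix $M$ large, in particular so that $H\ge1000(1+r)$ for both gates. Then fix $T_2$ so small that displacements of size $1000T_2$ affect no adjacency in the drawing except the gates. One parameter $\e_0>0$ remains. In the rest of this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $\e_0\to0$ and are uniform in the stage.

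\paragraph{The signal.}
Let $\theta(0)$ be $\e_0$ times the starting vector of the ideal stage. Stage $k$ begins at time $\tau_k$ and has a scale $\e_k$. Its phases I and II last $T_{1,k}/\e_k$ and $T_{2,k}/\e_k$ steps, to be chosen below. Phase III lasts until the coefficient of $(-1)^k\phi$ in $\theta$ is at most $\kappa\e_k^2$, and that coefficient is $\e_{k+1}$. Thus
\begin{equation}\label{eq:scale}
\mu\kappa\e_k^2<\e_{k+1}\le\kappa\e_k^2,
\end{equation}
and phase III has length of order $\log(1/\e_k)$.

As long as $T_{j,k}\in[T_j/2,2T_j]$, all phases are long. So during stage $k$,
\begin{equation}\label{eq:shape}
\theta=\beta+(-1)^k\e_k(u+o(1)).
\end{equation}
Here $u$ is the ideal vector at the same step of the same phase, and $\beta$ is any number in the range of the headings at the end of the stage. The errors do not accumulate, since $\e_{k+1}$ is the exact coefficient of the slowest mode. The error in $u_p-u_q$ at a gate that is on is $o(1)$ times the powers of the largest eigenvalue below $1$. So the signs in Lemma~\ref{lemma:ideal} persist, and the sums $R$ and $W$ change by $o(1)$.

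If scaled times $T_1',T_2'$ remain in phases I and II, then (\ref{eq:shape}) gives, summing over the rest of the stage,
\begin{equation}\label{eq:lag}
\sum\big(\cos(\theta_p-\beta)-\cos(\theta_q-\beta)\big)
=\frac{\e_k}2\big(T_1'(a_q^2-a_p^2)+T_2'(b_q^2-b_p^2)+o(1)\big).
\end{equation}

For $k<6$, let the phases last $\lceil T_j/\e_k\rceil$ steps. For later stages, define for each gate
\[
Z(t)=\sum_{t'<t}\big(e^{\ii\theta_p(t')}-e^{\ii\theta_q(t')}\big),\qquad
Z_k^*=\tfrac12\big(Z(\tau_{k+1}-1)+Z(\tau_{k+1})\big),
\]
and let $\alpha_k=\theta_1(\tau_k)$. In stage $k\ge6$, gate $A_k$ waits during phase I and gate $B_k$ during phase II. Each is turned on at the first time $t$ of its wait at which
\[
|J(t)|<r,\qquad\text{where }J(t)=sr+e^{-\ii\alpha_k}\big(Z_{k-6}^*-Z(t)\big).
\]
For every $k$ we write $t_k$ for the time at which the gate is turned on. In this way each use of a gate is timed so as to make its previous use end at the right step.

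\begin{lemma}\label{lemma:timing}
For small $\e_0$ the signal is well defined, $T_{j,k}=T_j+o(1)$, and all relative displacements are within $o(1)$ of the ideal motion. Rotate so that the limit heading is $0$. Then each gate has a vector $D(0)$ with the following properties, where $D(t)=D(0)+Z(t)$, $D_k^*=D(0)+Z_k^*$, and $k$ runs over the stages that use the gate:
\begin{gather*}
D(t_k)\to sr,\qquad |D_k^*|=r+O(\e_{k+6}),\\
\im D_k^*=(-1)^k\e_kh_k\quad\text{with }|2h_k-H|\le\tfrac1{10}.
\end{gather*}
\end{lemma}

\begin{proof}
The first sentence holds for the first six stages by (\ref{eq:shape}). Suppose it holds before stage $k\ge6$. Follow the wait of $A_k$, and afterwards that of $B_k$, for up to twice its ideal duration. Apply (\ref{eq:lag}) to stage $k-5$ with $\beta=\alpha_k$. The later stages contribute only $O(\e_{k-4})$, so
\[
s\re J(t)=r-\tfrac12\e_{k-5}(X+o(1))
\]
throughout the wait. Meanwhile $(-1)^k\im J(t)$ starts above a positive constant. It moves by steps $O(\e_k)$, and reaches $0$ after a scaled time $T_j+o(1)$. Hence $t_k$ exists, $T_{j,k}=T_j+o(1)$, and
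\begin{equation}\label{eq:J}
|J(t_k)|=r+O(\e_k),\qquad(-1)^k\im J(t_k)=\sqrt{r\e_{k-5}(X+o(1))}.
\end{equation}

We check that the errors in position do not accumulate. By (\ref{eq:scale}) and (\ref{eq:J}), $Z(t_k)=Z_{k-6}^*+O(\e_{k-6})$. While the gate is on, $Z$ changes by $O(\e_k)$. Since $\sum\e_k=O(\e_0)$, the value of $Z$ at every use is within $O(\e_0)$ of its value at the first use. Heading differences inside a body decay geometrically in each phase, so the bodies deform by $O(\e_0)$ in total. At the end of a stage, the two gates link all three bodies. The relative displacements at that time are therefore within $O(\e_0)$ of those at the end of stage $k\bmod6$. This closes the induction.

The signal is finally jointly connected, and the headings have a common limit by (\ref{eq:shape}). After the rotation, $\alpha_k=O(\e_k)$. The vector $sre^{\ii\alpha_k}-Z(t_k)$ changes by $O(\e_k)$ from $k$ to $k+6$. Let $D(0)$ be its limit. Then $D(t_k)\to sr$ and $D_{k-6}^*=J(t_k)+O(\e_k)$. By (\ref{eq:tune}), (\ref{eq:scale}) and (\ref{eq:J}), $2h_{k-6}$ is within $o(1)$ of the interval $[\sqrt\mu H,H]$. By Lemma~\ref{lemma:spec}, this interval is shorter than $1/20$ for large $M$.
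\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graze}]
Place the agents as in the drawing, and move the end $p$ of each gate so that $z_p(0)-z_q(0)=D(0)$. Then $z_p-z_q=D$ at all times. By the choice of $T_2$, all pairs other than gates always have the right adjacency. We show that, for $t\ge\tau_1$, we have $|D(t)|<r$ when the gate is on and $|D(t)|>r$ when it is off.

By Lemma~\ref{lemma:timing}, $\im D$ is within $o(1)$ of the level, and
\[
s\re D(t)=r-s\sum_{t'\ge t}(\cos\theta_p-\cos\theta_q)=r+o(1).
\]
So $|D|>r$ wherever the level is bounded away from $0$. In a fixed scaled neighborhood of a return, (\ref{eq:return}) and (\ref{eq:lag}) give $s\re D>r$. It remains to treat the neighborhood of a use. Let it be in stage $k$, with $k$ even, the odd case being the mirror image. Write $\e=\e_k$, $h=h_k$ and $t^*=\tau_{k+1}$. From stage $k$ on, all headings lie in $[-4\e,4\e]$.

\emph{Monotonicity.} With $\bar\theta=(\theta_p+\theta_q)/2$ at time $t$,
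\begin{equation}\label{eq:mono}
|D(t+1)|^2-|D(t)|^2=2\sin\frac{\theta_p-\theta_q}2\,
\im\big(e^{-\ii\bar\theta}(D(t)+D(t+1))\big).
\end{equation}
Recall that $h>400(1+r)$. So in a step with $\theta_p>\theta_q$, the distance $|D|$ decreases if $\im D\le-0.8\e h$ and increases if $\im D\ge0.8\e h$.

\emph{Exit.} At $t=t^*-1$, the difference $\theta_p-\theta_q$ is positive and of exact order $\e_{k+1}$. So (\ref{eq:mono}) is positive and of exact order $\e^3$. The mean of $|D(t^*-1)|^2$ and $|D(t^*)|^2$ is $|D_k^*|^2+O(\e_{k+1}^2)=r^2+O(\e^4)$. Hence
\[
|D(t^*-1)|<r<|D(t^*)|.
\]
By Lemma~\ref{lemma:ideal}(1), the headings of the three bodies lie in disjoint intervals at time $t^*$. So $\theta_p>\theta_q$ throughout the next phase I, and $|D|$ keeps increasing.

\emph{Entry.} Summing the motion over the steps at which the gate is on gives
\[
\im D(t_k)=\e(h-R+o(1)),\qquad\re D(t_k)=\re D_k^*+\tfrac12\e^2(W+o(1)).
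\]
Therefore
\[
|D(t_k)|^2-r^2=\e^2R\Big(R+\frac{srW}R-2h+o(1)\Big).
\]
The bracket equals $H-\frac12-2h+o(1)$, which lies between $-0.7$ and $-0.3$. At time $t_k-1$ the same formula holds with one more term in each of $R$ and $W$. For large $M$, that term increases $R$ by nearly $5$ for gate $A$ and nearly $3/2$ for gate $B$, while the change in $W/R$ is arbitrarily small. So the bracket becomes positive, and
\[
|D(t_k)|<r<|D(t_k-1)|.
\]
In the second half of the wait $\theta_p>\theta_q$, so $|D|$ is decreasing there and exceeds $r$.

\emph{Between entry and exit.} Here $\im D$ rises from about $-\e h$ to $\e h$. By Lemma~\ref{lemma:ideal}(2) and (3), any steps with $\theta_p\le\theta_q$ occur while $\im D$ is close to $\frac23\e h$. Hence $|D|$ decreases until $\im D$ passes $-0.9\e h$, and increases after it passes $0.9\e h$. In both parts $|D|<r$, by the entry and exit inequalities. In the middle part,
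\[
|\re D-\re D_k^*|\le4\e\sum|\theta_p-\theta_q|\le9\e^2h,
\]
and so $|D|^2\le|D_k^*|^2-0.19\e^2h^2+19r\e^2h<r^2$.

Thus, with the clock restarted at $\tau_1$, we have a flock. Every gate is used infinitely often, so $\sigma(\infty)$ is connected. In phase I of stage $k$, the bodies are separated for at least $T_1/(2\e_k)$ steps, during which $\Delta\ge4\e_k$. So the flock is not periodically jointly connected, and $\limsup t\Delta(t)\ge2T_1$. Its relative positions stay close to the periodic ideal motion, so they are bounded and do not converge.
\end{proof}

\begin{remark}{\rm
Li and Wang \cite[Section 4]{LW} report a result of Jadbabaie: with open neighborhoods, the headings reach a common limit if and only if the neighbor-graph is eventually constant and connected. No distance in our flock equals $r$, so it is also a flock for open disks. Hence the ``only if'' part fails in the form reported there. We have not seen the original statement.}
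\end{remark}

\subsection{Slow coordination by bouncing}

Under rule (\ref{eq:new}) a simpler mechanism is available, and it attains the first bound of Theorem~\ref{thm:upper}. One agent rattles in a cage like an inelastic ball. The resulting decay is the one known in granular media as Haff's law \cite{Haff}.

\begin{thm}\label{thm:bounce}
For all $r,v>0$ there is a flock obeying rule {\rm(\ref{eq:new})} that is finally but not periodically jointly connected and satisfies
\[
c/t\le\Delta(t)\le C/t\qquad(t\ge1)
\]
for some $c,C>0$. In particular, $\sum_{t\le T}\max_i|\theta_i(t)-\theta_i(\infty)|$ has exact order $\log T$.
\end{thm}

\begin{proof}
\emph{One bounce.} The \emph{cage} has two junction agents, joined by a path. One junction is joined to three \emph{upper leaves} and the other to three \emph{lower leaves}, by six paths of equal length. Each leaf consists of $m$ coincident agents. The lengths of the paths are fixed by the drawing below, independently of $m$. One more agent is the \emph{ball}. It has neighbors only at times $0=\tau_0<\tau_1<\cdots$, namely the upper leaves for even $k$ and the lower leaves for odd $k$.

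Suppose the cage has heading $0$ and the ball has heading $1$. After an upper bounce, the ball has heading $1/(3m+1)$, and the set $U$ of upper leaf agents has heading $1/(m+2)$. Let $\rho$ be the share of $U$ in the weight of the cage, so that $\rho\to\frac12$ as $m\to\infty$. Put
\[
\omega=\frac1{m+2}-\frac1{3m+1}\sim\frac2{3m},\qquad
\lambda=\frac\rho{m+2}-\frac1{3m+1}\sim\frac1{6m}.
\]
In the cage, $P^t1_U$ is constant on $U$ by symmetry. For even $t$ this constant is at least $\rho$, by self-adjointness and the Cauchy--Schwarz inequality. So it is at least $\rho m/(m+1)$ for all $t$. Fix $m$ so large that $0<\lambda<\omega<1/100$ and
\[
\frac{\rho m}{(m+1)(m+2)}>\frac1{3m+1}.
\]
Then after the bounce the heading of $U$ stays above that of the ball, by a positive margin.

\emph{The signal.} Start with heading $0$ on the cage and $\e_0$ on the ball. Asymptotic notation again refers to $\e_0\to0$, uniformly in $k$. Let $(-1)^k\e_k$ be the heading of the ball minus the weighted mean of the cage, at time $\tau_k$. If the flights between bounces are long, then $\e_{k+1}=(\lambda+o(1))\e_k$. Write $\theta_\circ,\theta_+,\theta_-$ for the headings of the ball and of the upper and lower leaves, and put
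\[
Y^\pm(t)=\pm\sum_{t'=1}^t\big(\theta_\circ(t')-\theta_\pm(t')\big).
\]
When discussing bounce $k$ we take the sign $(-1)^k$ and omit it. Let $L=\min(1,r)/100$ and $\tau_1=\lceil L/\e_1\rceil$. Let $\tau_{k+2}$ be the first time after $\tau_{k+1}$ at which
\[
Y(t)\ge Y(\tau_k)-\omega\e_k/2.
\]

The cage relaxes geometrically after each bounce, so $Y^++Y^-=O(\e_0)$. By induction, $Y^+=O(\e_0)$ at even bounces, $Y^-=L+O(\e_0)$ at odd bounces, and
\begin{equation}\label{eq:flight}
\tau_k-\tau_{k-1}=(L+o(1))/\e_k.
\end{equation}
The overshoot at time $\tau_{k+2}$ is at most $(1+o(1))\e_{k+2}<\omega\e_k/50$. So $Y$ has a limit $Y_\infty$ along the bounces of its own side, and $\eta=Y-Y_\infty$ satisfies $0.4\,\omega\e_k\le\eta(\tau_k)\le0.6\,\omega\e_k$.

In the step after the bounce, $\eta$ drops by $(\omega+o(1))\e_k$, and it keeps decreasing until $\tau_{k+1}$. In the last $j$ steps of the flight before the bounce, it rises by $(1+o(1))j\e_k$. Hence
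\begin{equation}\label{eq:eta}
\begin{aligned}
\eta(t)&\le-\omega\e_k/3&&(\tau_k<t\le\tau_{k+1}),\\
\eta(\tau_k-j)&\le-j\e_k/2&&(1\le j\le\tau_k-\tau_{k-1}).
\end{aligned}
\end{equation}
So $\eta^\pm$ is positive at the bounces of its own side and negative at all other times.

\emph{The positions.} Rotate so that the limit heading is $0$. The three leaves of a side have the same displacement. Let $\zeta^\pm(t)$ be the displacement of the ball relative to them, minus its limit along the bounces of that side. Comparing $e^{\ii\theta_\circ}-e^{\ii\theta_\pm}$ with $\ii(\theta_\circ-\theta_\pm)$ shows that this limit exists, and that
\[
|\zeta^\pm(t)\mp\ii\eta^\pm(t)|\le\sum_{t'>t}\Delta(t')^2.
\]
By (\ref{eq:flight}), the sum over $t'>\tau_k$ is at most $(L+o(1))\sum_{k'>k}\e_{k'}\le\omega\e_k/50$. The last $j$ steps before $\tau_k$ add $O(j\e_k^2)$. With (\ref{eq:eta}) we get, at all times,
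\begin{equation}\label{eq:cone}
|\zeta^\pm\mp\ii\eta^\pm|\le|\eta^\pm|/10,\qquad|\eta^\pm|\le2L.
\end{equation}

Place the leaves so that the vectors from them to the ball are
\[
\zeta^\pm(t)\mp re^{\ii\psi},\qquad\psi\in\{\tfrac\pi6-\delta,\ \tfrac\pi2,\ \tfrac{5\pi}6+\delta\}.
\]
Here $\delta>0$ is fixed so that $L+2r\sin(\frac\pi6-\delta)>r$. Since $\zeta^--\zeta^+=\ii L+o(1)$, different leaves are always more than $r$ apart. They form a nearly regular hexagon. Let the paths leave them radially outward and meet at right angles at the junctions, and draw the rest as in Section 3.1. The cage deforms by $O(\e_0)$, so its graph never changes, and the ball can reach only the leaves.

The squared distance from the ball to a leaf, minus $r^2$, is
\[
|\zeta^\pm|^2\mp2r\re(\zeta^\pm e^{-\ii\psi}).
\]
By (\ref{eq:cone}) and $\sin\psi>0.4$, its sign is opposite to that of $\eta^\pm$. So the positions reproduce the signal, and we have a flock.

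The graph $\sigma(\infty)$ is connected, and the flights have unbounded length. For $\tau_k<t\le\tau_{k+1}$ we have $\e_{k+1}\le\Delta(t)\le2\e_k$. By (\ref{eq:flight}), $\tau_k$ has exact order $1/\e_k$ for $k\ge1$. This gives the bounds on $\Delta$.
\end{proof}

\section{Conclusions and further work}

The step from periodic to final joint connectivity in \cite{LW} was made for prescribed signals. This paper has shown that it also matters for the signals that the agents generate themselves. Under either rule of motion, some flocks split and reunite forever with unbounded silences, and their spread is not $o(1/t)$. The geometry nevertheless imposes a rate that prescribed signals lack, since every flock converges at rate $O(\log t/t)$.

Several questions remain. First, we do not know whether the logarithm in this pointwise rate is needed. For the summed error, the order $\log T$ is exact under rule (\ref{eq:new}), but we have not shown that it is attained under rule (\ref{eq:old}). Second, our initial states are finely tuned and the numbers of agents are large. It would be interesting to know the least such number, and whether almost every initial state leads to exponential convergence. Finally, both of our flocks are connected at infinitely many instants. So they satisfy the intermediate condition raised in \cite{JLM}, that the agents be linked across infinitely many intervals of bounded length. Whether a finally jointly connected flock can violate that condition too is open.

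\begin{thebibliography}{99}

\bibitem{Ch11} B. Chazelle. The total $s$-energy of a multiagent system. \emph{SIAM J. Control Optim.}, 49:1680--1706, 2011.

\bibitem{Ch14} B. Chazelle. The convergence of bird flocking. \emph{J. ACM}, 61, Article 21, 2014. arXiv:0905.4241.

\bibitem{CK} B. Chazelle and K. Karntikoon. Quick relaxation in collective motion. arXiv:2207.00213, 2022.

\bibitem{DS} H. Dietert and R. Shvydkoy. On Cucker--Smale dynamical systems with degenerate communication. arXiv:1903.00094, 2019.

\bibitem{Haff} P. K. Haff. Grain flow as a fluid-mechanical phenomenon. \emph{J. Fluid Mech.}, 134:401--430, 1983.

\bibitem{HB} J. M. Hendrickx and V. D. Blondel. Convergence of different linear and non-linear Vicsek models. In \emph{Proc. MTNS 2006}, pages 1229--1240, 2006.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control}, 58:214--218, 2013.

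\bibitem{JLM} A. Jadbabaie, J. Lin, and A. S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. \emph{IEEE Trans. Automat. Control}, 48:988--1001, 2003.

\bibitem{LW} S. Li and H. Wang. Multi-agent coordination using nearest-neighbor rules: revisiting the Vicsek model. arXiv:cs/0407021, 2004.

\bibitem{Lorenz} J. Lorenz. A stabilization theorem for dynamics of continuous opinions. \emph{Physica A}, 355:217--223, 2005.

\bibitem{Moreau} L. Moreau. Stability of multiagent systems with time-dependent communication links. \emph{IEEE Trans. Automat. Control}, 50:169--182, 2005.

\bibitem{Vicsek} T. Vicsek, A. Czir\'ok, E. Ben-Jacob, I. Cohen, and O. Shochet. Novel type of phase transition in a system of self-driven particles. \emph{Phys. Rev. Lett.}, 75:1226--1229, 1995.

\end{thebibliography}
\end{document}
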